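# Bandwidth Selection for the Sinc Estimator by a Single Level Crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best bandwidth $h$ of the sinc density estimator solves $|\varphi(1/h)|=(n+1)^{-1/2}$, where $\varphi$ is the unknown characteristic function. We ask whether a single root of an equation for the empirical characteristic function $\varphi_n$ can do as well. Let the density be square integrable, with a finite absolute moment of some positive order, and let $|\varphi|$ be positive and nonincreasing on $[0,\infty)$. We prove that the last root $t=1/h$ in $[0,n]$ of
$$\sqrt n\,|\varphi_n(t)|=1+\sqrt{\ln(1+t)}$$
attains the smallest possible integrated squared error, up to a factor tending to one in probability. Another root of the same equation is optimal in the mean. Thus, for these densities, the logarithmic loss of earlier level-crossing rules is removed, and the leading constant is one. If in addition $|\varphi|$ decreases as a power, then up to $o(1)$ this is the only continuous nondecreasing boundary whose last root is optimal. We also show that the first root of $|\varphi_n(t)|=(n+1)^{-1/2}$ is optimal for the normal and Cauchy laws, but not for the lognormal, exponential or Laplace laws, and we find the exact losses.

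*Key words:* Sinc kernel, Bandwidth selection, Empirical characteristic function, Level crossings, Asymptotic optimality, Deconvolution

**Contents**

1. Introduction
2. The error of the estimator
3. The noise in the empirical characteristic function
4. Optimality of the last root
5. Optimality in the mean
6. Comparison with other boundaries
7. Comparison with the first root (examples)

## 1. Introduction

Consider a sample $X_1,\dots,X_n$ of independent observations from a density $f$ with characteristic function $\varphi$, and put $\varphi_n(t)=n^{-1}\sum_j e^{itX_j}$. The sinc estimator is
$$f_n(x;h)=\frac1{\pi n}\sum_{j=1}^n\frac{\sin[(x-X_j)/h]}{x-X_j}.$$
Its Fourier transform is $\varphi_n$, cut off at the frequency $\delta=1/h$. A cutoff minimizing the mean integrated squared error (MISE) satisfies
$$|\varphi(\delta)|=(n+1)^{-1/2},\tag{1.1}$$
see Davis (1977). Glad, Hjort and Ushakov (2007, Section 6) count this simple equation among the advantages of the sinc kernel. They propose to choose among the roots of
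$$|\varphi_n(\delta)|=(n+1)^{-1/2}\tag{1.2}$$
by comparing estimated values of the MISE.

The difficulty is that the level in (1.1) is as small as the standard deviation of $\varphi_n(t)$. It is therefore natural to ask: can one root of an equation of this kind, with no averaging and no comparison of risks, be asymptotically as good as the root of (1.1)?

Several rules of this type are known. Chiu (1991) truncates $\varphi_n$ when it first reaches a fixed multiple of $n^{-1/2}$. Politis (2003) waits until $|\varphi_n|$ stays below a level of order $\sqrt{(\ln n)/n}$ throughout an interval. Duval and Kappus (2017) use the first crossing of a level of this order.

The closest work is Duval and Kappus (2019). They take the last root of $\sqrt n|\varphi_n(t)|=1+\kappa\sqrt{\ln n}$ and also threshold $\varphi_n$ at this level. Their nonasymptotic oracle inequality has an unspecified constant and an extra factor $\ln n$ in the variance term. They regard the logarithm as technical but hard to remove. It is still present in Ammous, Dedecker and Duval (2023), where a frequency-dependent threshold is also discussed. Sharp constants are known for methods that integrate $|\varphi_n|^2$, such as cross-validation (Stone, 1984) and blockwise shrinkage (Efromovich, 2008). We know of no such result for a single crossing.

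We show that the answer is positive when $|\varphi|$ is monotone, under the mild conditions of Section 2. The equation to be solved is
$$\sqrt n\,|\varphi_n(t)|=1+r(t),\qquad r(t)=\sqrt{\ln(1+t)}.\tag{1.3}$$
This may be unexpected, since near the root of (1.1) the signal $\sqrt n|\varphi|$ is negligible compared with the right hand side. The noise does the work. As $t$ runs over $[T,(1+\varepsilon)T]$, the process $\sqrt n(\varphi_n-\varphi)$ sweeps out a disc whose radius is $r(T)$, up to an *additive* error $o(1)$. The signal shifts this disc. The shifted disc reaches the boundary (1.3) as long as the shift exceeds one, which is what (1.1) requires.

The filling of a ball by a large Gaussian sample is classical, see Goodman (1988). Additive corrections of a similar form are used in multiscale testing by Dümbgen and Spokoiny (2001).

Section 2 describes the loss, and Section 3 proves the statements about the disc. In Section 4, we bound the error of the last root of (1.3) in terms of the monotone majorant of $|\varphi|$. This gives optimality in probability when $|\varphi|$ is monotone. Section 5 gives optimality in the mean in the monotone case. Section 6 shows that, for power-law decay, neither the form of the boundary nor the constant 1 can be changed. Section 7 treats the first root of (1.2).

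All optimality statements are asymptotic, for a fixed density. The remainders in the proofs decrease slowly, and we make no claim about moderate sample sizes.

## 2. The error of the estimator

For $t\ge0$ put
$$Z_n(t)=\sqrt n(\varphi_n(t)-\varphi(t)),\qquad a_n(t)=\sqrt n|\varphi(t)|,\qquad \bar\varphi(t)=\sup_{s\ge t}|\varphi(s)|.$$
Let $w$ be a continuous nondecreasing function on $[0,\infty)$, positive for $t>0$, such that $w(2t)\le Cw(t)$ for $t\ge1$. Then $W(T)=\int_0^Tw$ is of exact order $Tw(T)$ as $T\to\infty$. Our loss is
$$L_n(\delta)=\int_0^\delta w|Z_n|^2dt+\int_\delta^\infty wa_n^2\,dt.\tag{2.1}$$
By the Parseval equality, $L_n(1/h)/(\pi n)$ is the integrated squared error in each of the following problems.

- For $w=1$, estimation of $f$ by $f_n(x;h)$.
- For $w=t^{2\nu}$, estimation of $f^{(\nu)}$ by $f_n^{(\nu)}(x;h)$.
- For $w=|\psi|^{-2}$, deconvolution by spectral cutoff, when the $X_j$ contain independent additive errors with a known characteristic function $\psi$. Laplace and gamma errors give admissible weights.

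The cutoffs studied below do not depend on $w$, so one bandwidth serves all these problems.

The following two conditions are assumed throughout.

**(A)** $\mathrm E|X_1|^\eta<\infty$ for some $\eta\in(0,1]$.

**(B)** $\int_0^\infty w\bar\varphi^2dt<\infty$, and $\bar\varphi(t)>0$ for all $t$.

The third is assumed only where stated.

**(M)** $|\varphi|$ is nonincreasing on $[0,\infty)$.

Under (M), condition (B) says that the function to be estimated is square integrable and that $\varphi$ has no zeros. Condition (M) holds for scale mixtures of centred normal laws. It also holds for all self-decomposable laws, since then $\varphi(t)/\varphi(ct)$ is a characteristic function for $0<c<1$. These include the stable, gamma, Laplace, logistic, Student and lognormal laws.

Constants denoted by $C$ or implied by $O(\cdot)$ may depend on $f$, $w$ and other fixed parameters, but not on $n$. "With high probability" means with probability tending to one as $n\to\infty$. Put
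$$\tau_n(c)=\sup\{t:a_n(t)\ge c\},\qquad \tau_n=\tau_n(1),\qquad M_n=\int_0^\infty w\min(1,n\bar\varphi^2)\,dt.$$
Since $\bar\varphi^2$ is monotone and integrable, $t\bar\varphi^2(t)\to0$. Hence, for fixed $c>0$,
$$\bar\varphi(t)\le Ct^{-1/2},\qquad \tau_n(c)\to\infty,\qquad \tau_n(c)=o(n),\qquad M_n\to\infty.\tag{2.2}$$

**Lemma 2.1.** *We have $\mathrm E|Z_n(t)|^4\le C$. The variable*
$$\Delta_n(T)=\sup_{x\le T}\Big|\int_0^xw|Z_n|^2dt-W(x)\Big|$$
*satisfies $\mathrm E\Delta_n(T)=o(W(T))$ as $n,T\to\infty$.*

**Proof.** Put $\xi(t)=e^{itX_1}-\varphi(t)$. Expansion of the fourth moment gives
$$\mathrm{Cov}(|Z_n(s)|^2,|Z_n(t)|^2)=|\mathrm E\xi(s)\overline{\xi(t)}|^2+|\mathrm E\xi(s)\xi(t)|^2+O(1/n)\le8\bar\varphi^2(|s-t|)+C/n.$$
Also $\mathrm E|Z_n|^2=1-|\varphi|^2$. This proves the first assertion. It also shows that, uniformly in $x\le T$,
$$\mathrm E\Big|\int_0^xw|Z_n|^2dt-W(x)\Big|\le Cw(T)(T+T^2/n)^{1/2}+C=o(W(T)).$$
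Apply this at the points where $W(x)=iW(T)/N$, $i=0,\dots,N$. By monotonicity in $x$, the other points add at most $W(T)/N$ to the supremum. Since $N$ is arbitrary, the lemma follows. ∎

**Corollary 2.1.** *Under (M), $\inf_\delta \mathrm EL_n(\delta)=M_n+O(1)$. Moreover, $\inf_\delta L_n(\delta)\ge M_n-\Delta_n'$, where $\Delta'_n\ge0$ and $\mathrm E\Delta_n'=o(M_n)$.*

**Proof.** The function $W(\delta)+\int_\delta^\infty wa_n^2$ has minimum $M_n$, attained at $\tau_n$. It differs from $\mathrm EL_n(\delta)$ by at most $\int_0^\infty w|\varphi|^2$. For the second assertion take $\Delta'_n=\Delta_n(T)$, where $W(T)=M_n$. The bound for $\delta\le T$ follows from the minimum just found. For $\delta>T$ we have $L_n(\delta)\ge W(T)-\Delta_n(T)$. ∎

## 3. The noise in the empirical characteristic function

Identify $\mathbb C$ with $\mathbb R^2$ and write $\langle u,v\rangle=\mathrm{Re}(\bar uv)$. For $|u|=|v|=1$ and $s,t\ge0$, the product formula for cosines gives
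$$\begin{aligned}
\big|\mathrm E\langle u,\xi(t)\rangle\langle v,\xi(t)\rangle-\tfrac12\langle u,v\rangle\big|&\le2\bar\varphi(t),\\
\big|\mathrm E\langle u,\xi(s)\rangle\langle v,\xi(t)\rangle\big|&\le2\bar\varphi(|s-t|).
\end{aligned}\tag{3.1}$$
Let $t_1,\dots,t_k\ge d$ be at mutual distances at least $d$. Let $v_1,\dots,v_k\in\mathbb C$ and $R=\sum|v_i|$. The variable $\zeta=2n^{-1/2}\sum\langle v_i,\xi(t_i)\rangle$ is centred and bounded by $4R/\sqrt n$. By Taylor's formula, $\ln\mathrm Ee^\zeta=\frac12\mathrm E\zeta^2+O(R^3n^{-3/2})$. Therefore (3.1) and (2.2) yield, uniformly in $k$,
$$\ln\mathrm E\exp\Big(2\sum_i\langle v_i,Z_n(t_i)\rangle\Big)=\sum_i|v_i|^2+O\big(R^2d^{-1/2}+R^3n^{-1/2}\big).\tag{3.2}$$

We use the following consequence of the inequality of Bousquet (2002). Let $S$ be the supremum of $n^{-1/2}\sum_j g(X_j)$ over a countable class of functions with $\mathrm Eg(X_1)=0$, $\mathrm Eg^2(X_1)\le\sigma^2$ and $|g|\le H$. Then
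$$\mathrm P\big(S>2\mathrm ES+\sigma\sqrt{2y}+2Hy/\sqrt n\big)\le e^{-y},\qquad y>0.\tag{3.3}$$

**Lemma 3.1.** *For $t\ge0$, $0<q\le1$ and $y\ge1$,*
$$\mathrm P\Big(\sup_{0\le x\le q}|Z_n(t+x)-Z_n(t)|>C\big(q^{\eta/2}\sqrt y+y/\sqrt n\big)\Big)\le e^{-y}.\tag{3.4}$$
*The variable $Z_n^*(T)=\sup_{0\le t\le T}|Z_n(t)|$ satisfies $\mathrm EZ_n^*(T)^4\le C\ln^2T$ for $2\le T\le2n$.*

**Proof.** We have $|e^{isX}-e^{is'X}|^2\le4|s-s'|^\eta|X|^\eta$. So the empirical $L_2$ distance between these two functions is at most $2|s-s'|^{\eta/2}(n^{-1}\sum|X_j|^\eta)^{1/2}$. Symmetrization and the entropy integral bound for sub-Gaussian processes (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) show that the supremum in (3.4) has mean at most $Cq^{\eta/2}$. Now apply (3.3) to the functions $\langle u,\xi(t+x)-\xi(t)\rangle$, $|u|=1$, with $H=4$ and $\sigma^2=Cq^\eta$. By continuity a countable subclass suffices.

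Next use (3.4) with $q=1$, and Hoeffding's inequality at the integers. This gives
$$\mathrm P\big(Z_n^*(T)>C(\sqrt y+y/\sqrt n)\big)\le CTe^{-y}.$$
Integration yields the moment bound. ∎

The next lemma says that the noise seldom leaves the disc of radius $r(t)+\varepsilon$, and that repeated exits are much rarer still.

**Lemma 3.2.** *Fix $\varepsilon\in(0,1)$ and $K>0$. Let $A_j$ be the event that $|Z_n(t)|\ge r(t)+\varepsilon$ for some $t\in[2^j,2^{j+1}]$. There is $J_0$ with the following property. If $J\ge J_0$ is an integer, $2^J\le n$, and $j_1<\dots<j_k$ are integers in $[J/2,J]$, no two of them consecutive, then*
$$\mathrm P(A_{j_1}\cap\dots\cap A_{j_k})\le e^{-k\varepsilon\sqrt J/2}+2^{-KJ}.$$

**Proof.** All statements below are for large $J$. Divide $[0,2^{J+1}]$ by a grid with step $q=1/\lceil J^{2/\eta}\rceil$, and apply (3.4) with $y=(K+2)J$ to each cell. Outside an event of probability $2^{-KJ}$, on every cell $Z_n$ stays within $\varepsilon/4$ of its value at the left end.

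In that case $A_j$ implies $|Z_n(t)|\ge\sqrt{j\ln2}+3\varepsilon/4$ at a grid point $t\in[2^j,2^{j+1}]$. Since $1-\cos(\pi/J)=O(J^{-2})$, some $J$-th root of unity $u$ then satisfies
$$\langle u,Z_n(t)\rangle\ge\rho_j:=\sqrt{j\ln2}+\varepsilon/2.$$
There are at most $2J2^j/q$ pairs $(t,u)$ for each $j$.

Fix one pair $(t_i,u_i)$ for each $j_i$. Use (3.2) with $v_i=\rho_{j_i}u_i$, $d=2^{J/2}$ and $R=O(J^{3/2})$. By Markov's inequality, all $k$ inequalities hold with probability at most $\exp(1-\sum\rho_{j_i}^2)$. For $j\ge J/2$ we have $\rho_j^2\ge j\ln2+0.58\,\varepsilon\sqrt J$. The sum over all choices of pairs is therefore at most
$$e\big(2Jq^{-1}e^{-0.58\,\varepsilon\sqrt J}\big)^k\le e^{-k\varepsilon\sqrt J/2}.\qquad∎$$

**Corollary 3.1.** *Let $T_n\to\infty$ and $\varepsilon>0$. With high probability,*
$$|Z_n(t)|<r(\max(t,T_n))+\varepsilon\quad\text{for all }t\in[0,n].$$

**Proof.** The bounds of Lemma 3.2 for $k=1$, $j_1=J$ are summable in $J$. So the inequality fails on $[2^J,n]$ with a probability which is small for large $J$, uniformly in $n$. For fixed $J$, the variable $Z_n^*(2^J)$ is bounded in probability, while $r(T_n)\to\infty$. ∎

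In the opposite direction, the noise comes close to any target inside the disc. The target may move, and the set of frequencies may be arbitrary.

**Lemma 3.3.** *Fix $\varepsilon\in(0,1)$ and $K>0$. There is $\ell_0$ with the following property. Let $S\subset[0,n]$ be a nonrandom set of Lebesgue measure $\ell\ge\ell_0$. Let $z:S\to\mathbb C$ be a nonrandom measurable function with $|z(t)|\le r(\ell)-\varepsilon$. Then*
$$\mathrm P\big(|Z_n(t)-z(t)|<\varepsilon\ \text{for some }t\in S\big)\ge1-(\ln\ell)^{-K}.$$

**Proof.** We use the second moment method with an exponential change of measure. Put
$$r=r(\ell),\qquad d=e^{\varepsilon r/2},\qquad\theta=r^3d^{-1/2},\qquad S'=S\cap[d,\infty).$$
For large $\ell$ we have $d\le\ell/2\le n$, so $S'$ has measure $|S'|\ge\ell/2$.

Fix a smooth function $g:\mathbb C\to[0,1]$, not identically zero, which vanishes for $|x|\ge\varepsilon/2$. Let $p=\mathrm Eg(N)>0$, where $N$ is centred normal with covariance matrix $\frac12I$. Define
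$$Y_t=\frac{e^{2\langle z(t),Z_n(t)\rangle}}{\mathrm Ee^{2\langle z(t),Z_n(t)\rangle}}\;g\big(Z_n(t)-z(t)\big),\qquad t\in S'.$$
We claim that, uniformly over $S'$,
$$\mathrm EY_t=p+O(\theta),\qquad \mathrm EY_sY_t=p^2+O(\theta)\quad\text{if }|s-t|\ge d.\tag{3.5}$$

Let $k=1$ or $2$, and let $t_1,\dots,t_k$ be the points in question. Change the probability measure by the normalized factor $\exp(2\sum\langle z(t_i),Z_n(t_i)\rangle)$. Under the new measure the observations remain independent and identically distributed. The density of each is multiplied by
$$e^\zeta/\mathrm Ee^\zeta=1+\zeta+O(r^2/n),$$
where $\zeta$ is as before (3.2), with $v_i=z(t_i)$.

By (3.1), the vector $(Z_n(t_i)-z(t_i))_{i\le k}\in\mathbb R^{2k}$ now has mean $O(\theta)$ and covariance matrix $\frac12I+O(\theta)$. After centring, it is a sum of $n$ independent terms of size $O(n^{-1/2})$. Replace these terms one at a time by normal terms with the same covariance matrix (Lindeberg's method). Since $g$ has three bounded derivatives, the expectation of $\prod g(Z_n(t_i)-z(t_i))$ changes by $O(n^{-1/2})$. Replacing the mean by $0$ and the covariance matrix by $\frac12I$ changes it by a further $O(\theta)$. So this expectation, under the new measure, is $p^k+O(\theta)$.

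By (3.2), the joint normalizing constant equals the product of the individual ones times $e^{O(\theta)}$. This proves (3.5).

For close pairs we use a cruder bound. By (3.2) and the choice of the support of $g$,
$$Y_t\le2\exp\big(|z(t)|^2+\varepsilon|z(t)|\big)\le2e^{(r-\varepsilon/2)^2}\le C\ell/d^2.$$
Since $\mathrm EY_s\le1$, the pairs with $|s-t|<d$ contribute at most $C\ell^2/d$ to the second moment of $Y=\int_{S'}Y_t\,dt$. Thus
$$\mathrm EY=|S'|(p+O(\theta)),\qquad \mathrm EY^2\le|S'|^2(p^2+O(\theta)).$$
By Chebyshev's inequality $\mathrm P(Y=0)\le C\theta$, which is less than $(\ln\ell)^{-K}$ for large $\ell$. If $Y>0$, the required point exists. ∎

**Corollary 3.2.** *Fix $\varepsilon\in(0,1)$, $c\ge0$ and $K>0$, and let $T$ be sufficiently large. Let $S\subset[0,\min(T,n)]$ have measure at least $T/\ln^3T$, and let $a_n\ge c+\varepsilon$ on $S$. Then, with probability at least $1-(\ln T)^{-K}$,*
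$$\sqrt n|\varphi_n(t)|>c+r(T)\quad\text{for some }t\in S.$$

**Proof.** If $\ell$ is the measure of $S$, then $r(T)-r(\ell)\to0$ uniformly as $T\to\infty$. Apply Lemma 3.3 with $\varepsilon/3$, $K+1$ and $z=(r(\ell)-\varepsilon/3)\varphi/|\varphi|$. ∎

**Remark.** On $[n/2,n]$ we have $a_n\to0$ uniformly. Lemma 3.3 with $z=0$ and with $z=2$ therefore shows that (1.2) has roots in this interval with high probability. Its roots are thus not confined to $[0,\sqrt n]$, as was suggested by Glad et al. (2007), and its last root in $[0,n]$ is far too large.

## 4. Optimality of the last root

Call $t$ an *exceedance* if $\sqrt n|\varphi_n(t)|\ge1+r(t)$. The exceedances form a closed set containing $0$. Let $\hat\delta_n$ be the largest exceedance in $[0,n]$. If $\hat\delta_n<n$, it is the last root of (1.3) in this interval.

In this section and the next, fix $\varepsilon\in(0,1/2)$ and put
$$\tau=\tau_n(1-\varepsilon),\qquad F=\{t\ge0:a_n(t)\ge1+\varepsilon\}\subset[0,\tau].$$
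The costs of stopping too early and too late are
$$U(\delta)=\int_{F\cap(\delta,\infty)}wa_n^2\,dt,\qquad V(\delta)=\int_\tau^{\max(\delta,\tau)}w|Z_n|^2dt.$$

**Lemma 4.1.** *We have $\tau w(\tau)=O(M_n)$ and, for every $\delta\ge0$,*
$$L_n(\delta)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2M_n+\Delta_n(\tau)+U(\delta)+V(\delta).\tag{4.1}$$

**Proof.** Let $x=\min(\delta,\tau)$. The first integral in (2.1) is at most $W(x)+\Delta_n(\tau)+V(\delta)$. The second is at most
$$(1+\varepsilon)^2(W(\tau)-W(x))+U(\delta)+\int_\tau^\infty wa_n^2\,dt.$$
Both assertions now follow from $M_n\ge(1-\varepsilon)^2W(\tau)+\int_\tau^\infty wa_n^2\,dt$. ∎

**Theorem 4.1.** *Let (A) and (B) hold. Then*
$$L_n(\hat\delta_n)\le(1+o_P(1))M_n.$$
*If (M) also holds, then*
$$\frac{L_n(\hat\delta_n)}{\inf_\delta L_n(\delta)}\overset P\longrightarrow1,\qquad\frac{L_n(\hat\delta_n)}{\inf_\delta\mathrm EL_n(\delta)}\overset P\longrightarrow1.$$

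**Proof.** Work on the event of Corollary 3.1 with $T_n=\tau$. For $\tau<t\le n$,
$$\sqrt n|\varphi_n(t)|<(1-\varepsilon)+r(t)+\varepsilon.$$
Hence $\hat\delta_n\le\tau$ and $V(\hat\delta_n)=0$. A point $t\in(\hat\delta_n,\tau]$ is not an exceedance, so
$$a_n(t)\le1+r(t)+|Z_n(t)|\le2r(\tau)+2.\tag{4.2}$$

We show that, with high probability, $F\cap(\hat\delta_n,\infty)$ has measure at most $\tau/\ln^2\tau$. This is trivial if $F$ itself is that small. Otherwise choose $x$ so that $S=F\cap[x,\tau]$ has exactly this measure. By Corollary 3.2 with $c=1$ and $T=\tau$, the set $S$ contains an exceedance with high probability, and then $\hat\delta_n\ge x$.

Together with (4.2) this gives $U(\hat\delta_n)\le C\tau w(\tau)/\ln\tau=o(M_n)$ with high probability. Since $\varepsilon$ is arbitrary, the first assertion follows from (4.1) and Lemma 2.1. The others follow from Corollary 2.1. ∎

Suppose that $f^{(k)}$ has finite total variation $v$. Then $\bar\varphi(t)\le vt^{-k-1}$, and for $w=1$ we get $M_n\le\frac{2k+2}{2k+1}(nv^2)^{1/(2k+2)}$. This gives the following result, in which (M) is not needed.

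**Corollary 4.1.** *Let (A) hold, let $\varphi$ have unbounded support, and let $f^{(k)}$, $k\ge0$, have total variation $v<\infty$. Then*
$$\int\big[f_n(x;1/\hat\delta_n)-f(x)\big]^2dx\le(1+o_P(1))\,\frac{2(k+1)}{(2k+1)\pi}\,v^{1/(k+1)}\,n^{-(2k+1)/(2k+2)}.$$

The rate and the constant are those of the MISE bound in Glad et al. (2007, Corollary of Theorem 8.2). There the bandwidth depends on $k$ and $v$, whereas $\hat\delta_n$ uses neither.

## 5. Optimality in the mean

A rare exceedance near $t=n$ is very costly, so Theorem 4.1 does not control the MISE. We avoid such points by stopping at the first long gap. This idea is taken from Politis (2003), though the boundary and the length of the gap are different here. Put
$$\tilde\delta_n=\min\big(n,\ \inf\{t\ge1:(t,2t]\text{ contains no exceedance}\}\big).$$
If $\tilde\delta_n<n$, then $(\tilde\delta_n,2\tilde\delta_n]$ contains no exceedance. If also $\tilde\delta_n>1$, then $\tilde\delta_n$ is a root of (1.3).

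**Theorem 5.1.** *Let (A), (B) and (M) hold. Then*
$$\frac{\mathrm EL_n(\tilde\delta_n)}{\inf_\delta\mathrm EL_n(\delta)}\to1.$$
*In particular, $\mathrm{MISE}(f_n(x;1/\tilde\delta_n))\sim\inf_{h>0}\mathrm{MISE}(f_n(x;h))$.*

**Proof.** By Lemmas 2.1 and 4.1 and Corollary 2.1, it suffices to show that $\mathrm EU(\tilde\delta_n)$ and $\mathrm EV(\tilde\delta_n)$ are $o(\tau w(\tau))$.

*Stopping too early.* Under (M), $F=[0,\sigma]$, where $\sigma=\tau_n(1+\varepsilon)\le\tau$. For $j\ge0$ with $2^j\le\sigma$, put
$$D_j=\{2^j\le\tilde\delta_n<\min(2^{j+1},\sigma)\},\qquad H_j=1+r(2^{j+1})+Z_n^*(2^{j+1}).$$
By Lemma 3.1, $\mathrm EH_j^4\le C(j+1)^2$. Outside the events $D_j$ we have $U(\tilde\delta_n)=0$. On $D_j$ there is no exceedance immediately to the right of $\tilde\delta_n$, so $a_n(\tilde\delta_n)\le H_j$. By (M),
$$U(\tilde\delta_n)\le w(\tau)H_j^2(\sigma-\tilde\delta_n)\quad\text{on }D_j.\tag{5.1}$$

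For fixed $j$,
$$\mathrm P(D_j)\le\mathrm P\big(H_j\ge\sqrt n|\varphi(2^{j+1})|\big)\to0.$$
By (5.1) and the Cauchy–Schwarz inequality, each fixed $j$ contributes $o(\tau w(\tau))$ to $\mathrm EU(\tilde\delta_n)$.

Now let $j\ge J$, where $J$ is a large constant. Divide $[2^j,2^{j+2}]$ into $3j^2$ closed cells of length $2^j/j^2$. Let $B_j$ be the event that some cell lying in $[0,\sigma]$ contains no exceedance. Corollary 3.2, with $T=2^{j+2}$, $c=1$ and $K=11$, gives $\mathrm P(B_j)\le j^{-8}$.

On $D_j\setminus B_j$ we have $\sigma-\tilde\delta_n\le2^{j+1}/j^2$. Indeed, otherwise $(\tilde\delta_n,2\tilde\delta_n]\cap[0,\sigma]$ would contain a whole cell. By (5.1), the indices $j\ge J$ together contribute at most
$$Cw(\tau)\sum_{j\ge J,\ 2^j\le\sigma}\Big(\frac{2^j}j+\frac\sigma{j^3}\Big)\le C\sigma w(\tau)\Big(\frac1{\ln\sigma}+\frac1{J^2}\Big).$$
Letting $n\to\infty$ and then $J\to\infty$, we obtain $\mathrm EU(\tilde\delta_n)=o(\tau w(\tau))$.

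*Stopping too late.* There is $\mu\ge0$ such that $w(xt)\le Cx^\mu w(t)$ for $x,t\ge1$. Since $\mathrm E|Z_n(t)|^4\le C$, the Cauchy–Schwarz inequality gives
$$\mathrm EV(\tilde\delta_n)\le C\tau w(\tau)\int_1^\infty x^\mu\,\mathrm P(\tilde\delta_n>x\tau)^{1/2}dx.\tag{5.2}$$
The event $\tilde\delta_n>\tau$ requires an exceedance in $(\tau,2\tau]$. Its probability tends to zero by Corollary 3.1. It remains to find an integrable majorant in (5.2).

Let $p$ be the least integer with $2^p\ge\tau$, and let $J\ge p$ with $2^J<n$. If $\tilde\delta_n>2^J$, then each interval $(2^j,2^{j+1}]$, $p\le j\le J$, contains an exceedance. Since $a_n<1-\varepsilon$ there, all the corresponding events $A_j$ of Lemma 3.2 occur.

Keep the indices $J,J-2,\dots$ which are at least $\max(p,J/2)$. There are at least $(J-p)/4$ of them. Lemma 3.2 with $K=2\mu+4$ gives, for large $n$,
$$\mathrm P(\tilde\delta_n>2^J)\le e^{-(J-p)\varepsilon\sqrt p/8}+2^{-KJ}\le2\cdot2^{-K(J-p)}.$$
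For $2^J\ge n$ this probability is zero. Hence $\mathrm P(\tilde\delta_n>x\tau)\le Cx^{-K}$ for all $x\ge1$. By dominated convergence, the integral in (5.2) tends to zero. ∎

## 6. Comparison with other boundaries

In this section $w=1$. We assume (A), (M) and
$$|\varphi(t)|^2\sim c_0t^{-m}\quad\text{as }t\to\infty,\qquad c_0>0,\ m>1.\tag{6.1}$$
Then (B) holds, and
$$\tau_n\sim(c_0n)^{1/m},\qquad a_n(x\tau_n)\to x^{-m/2},\qquad M_n\sim\frac m{m-1}\tau_n.$$

Call random cutoffs $\delta_n$ *optimal* if $L_n(\delta_n)/M_n\to1$ in probability. By Lemma 2.1,
$$\frac{L_n(x\tau_n)}{M_n}\overset P\longrightarrow\frac{(m-1)x+x^{1-m}}m,$$
uniformly on compact subsets of $(0,\infty)$. The limit has its only minimum, equal to one, at $x=1$. Very large and very small $x$ are excluded by the monotonicity of the two integrals in (2.1). So $\delta_n$ is optimal if and only if $\delta_n/\tau_n\to1$ in probability.

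For a continuous function $b$, let $\hat\delta_n(b)$ be the largest $t\in[0,n]$ with $\sqrt n|\varphi_n(t)|\ge b(t)$, or zero if there is none.

**Theorem 6.1.** *Let (A), (M) and (6.1) hold. Let $b$ be continuous, nondecreasing and independent of $n$. Then $\hat\delta_n(b)$ is optimal if and only if*
$$b(t)=\sqrt{\ln t}+1+o(1)\quad\text{as }t\to\infty.$$

**Proof.** The condition means that $b(t)-r(t)\to1$. Suppose that it holds. For $x>1$, Corollary 3.1 shows that with high probability the boundary is not reached on $[x\tau_n,n]$. For $0<x<x'<1$, Corollary 3.2, with $c$ slightly greater than one, shows that it is reached on $[x\tau_n,x'\tau_n]$. Hence $\hat\delta_n(b)/\tau_n\to1$ in probability.

If the condition fails, one of the following two cases occurs along a sequence $t_k\to\infty$.

First, let $b(t_k)\le r(t_k)+c$, where $0<c<1$. Choose $x>1$ with $x^{-m/2}>c$, and sample sizes $n=n_k$ with $t_k/\tau_n\to x$. By Corollary 3.2, with high probability some $t\in[t_k/\sqrt x,t_k]$ satisfies
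$$\sqrt n|\varphi_n(t)|>c+r(t_k)\ge b(t).$$
Then $\hat\delta_n(b)/\tau_n\ge\sqrt x-o(1)$.

Second, let $b(t_k)\ge r(t_k)+c$, where $c>1$. Choose $x<1$ and $\varepsilon>0$ with $x^{-m/2}+2\varepsilon<c$, and again take $n=n_k$ with $t_k/\tau_n\to x$. Note that $r(2\tau_n)-r(t_k)\to0$. By Corollary 3.1, with high probability
$$\sqrt n|\varphi_n(t)|\le x^{-m/2}+r(t_k)+2\varepsilon<b(t)\quad\text{on }[t_k,2\tau_n].$$
So $\hat\delta_n(b)$ lies outside this interval.

In neither case does $\hat\delta_n(b)/\tau_n$ tend to one in probability. ∎

A level which is constant in $t$ does not work, however it depends on $n$.

**Theorem 6.2.** *Let (A), (M) and (6.1) hold. There is $\kappa>0$ such that, for every nonrandom sequence of constant levels $c_n$, with high probability*
$$L_n(\hat\delta_n(c_n))\ge\kappa(\ln n)^{1-1/m}M_n.$$

**Proof.** Fix $\theta\in(1/m,1)$ and $\alpha>0$ with $\sqrt\alpha+\sqrt\theta<1$. Put $\lambda=\tau_n(\sqrt{\alpha\ln n})$, so that $\lambda\sim\tau_n\cdot(\alpha\ln n)^{-1/m}$. We claim that $\hat\delta_n(c_n)\notin[\lambda,n^\theta]$ with high probability.

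For those $n$ with $c_n\le r(n)-1$, apply Lemma 3.3 with $S=[n/2,n]$, $\varepsilon=1/3$ and $z=r(n/2)-1/3$. Since $a_n(n/2)\to0$, the level is reached on $S$ with high probability.

For those $n$ with $c_n>r(n)-1$, Corollary 3.1 gives
$$\sqrt n|\varphi_n|\le\sqrt{\alpha\ln n}+r(n^\theta)+1<c_n\quad\text{on }[\lambda,n^\theta].$$
This proves the claim.

For $\delta<\lambda$,
$$L_n(\delta)\ge\int_\lambda^\infty a_n^2\,dt\sim m^{-1}(\alpha\ln n)^{1-1/m}M_n.$$
For $\delta>n^\theta$, we have $L_n(\delta)\ge n^\theta-\Delta_n(n^\theta)$, which is of still larger order. ∎

Under (6.1), the upper bound of Duval and Kappus (2019) exceeds the optimal MISE by the same order $(\ln n)^{1-1/m}$. For the sinc estimator cut off at the last crossing of a constant level in $[0,n]$, this loss is therefore real.

## 7. Comparison with the first root (examples)

We return to equation (1.2), still with $w=1$. Let $\check\delta_n$ be its smallest positive root. The proof below shows that this root exists with high probability. A related variable, the first zero of $\mathrm{Re}\,\varphi_n$, was studied by Heathcote and Hüsler (1990).

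The disc of noise now works against us, since it can cancel a signal as large as $\sqrt{\ln t}$. The resulting loss is governed by
$$G(t)=\frac{\ln t}{t|\varphi(t)|^2}\int_t^\infty|\varphi(s)|^2ds.$$

**Theorem 7.1.** *Let (A), (B) and (M) hold with $w=1$.*

*(i) If $G(t)\to\gamma<\infty$, then $L_n(\check\delta_n)/M_n\to1+\gamma$ in probability.*

*(ii) If (6.1) holds, then*
$$\frac{L_n(\check\delta_n)}{M_n}=(1+o_P(1))\,\frac1m\Big(\frac{\ln n}m\Big)^{1-1/m}.$$

**Proof.** For $\alpha>0$ let $\lambda_\alpha>1$ be the unique solution of $a_n^2(t)=\alpha\ln t$. Then $\lambda_\alpha\to\infty$, and $\lambda_\alpha\le\tau_n$ for large $n$. If $\alpha<1<\beta$, then with high probability
$$\lambda_\beta\le\check\delta_n\le\lambda_\alpha+\lambda_\alpha/\ln^2\lambda_\alpha.\tag{7.1}$$
Indeed, Corollary 3.1 gives $\sqrt n|\varphi_n|\ge\sqrt{\beta\ln\lambda_\beta}-r(\lambda_\beta)-1>1$ on $[0,\lambda_\beta]$. Lemma 3.3, with $z=-\sqrt n\varphi$ and $S=[\lambda_\alpha,\lambda_\alpha+\lambda_\alpha/\ln^2\lambda_\alpha]$, gives a point of $S$ where $\sqrt n|\varphi_n|<1/2$.

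From (7.1), (M) and the definition of $G$,
$$\alpha\lambda_\alpha\Big(G(\lambda_\alpha)-\frac1{\ln\lambda_\alpha}\Big)\le\int_{\check\delta_n}^\infty a_n^2\,dt\le\beta\lambda_\beta G(\lambda_\beta).\tag{7.2}$$
By Lemma 2.1 with $T=2\tau_n$, the other part of $L_n(\check\delta_n)$ equals $\check\delta_n+o_P(\tau_n)$.

(i) Put $B(t)=\int_t^\infty|\varphi|^2$. For large $t$ we have $-(\ln B)'(t)\ge\ln t/((\gamma+1)t)$. Hence, for fixed $x>1$,
$$|\varphi(x^2t)|^2\le\frac{B(xt)}{(x^2-x)t}\le C\frac{B(t)}t\,t^{-\ln x/(\gamma+1)}=o\Big(\frac{|\varphi(t)|^2}{\ln t}\Big).$$
Thus $a_n(x^2\lambda_\alpha)\to0$, and so $\lambda_\alpha\sim\tau_n$ for every $\alpha>0$. By (7.1), $\check\delta_n/\tau_n\to1$ in probability. Also
$$M_n=\tau_n\big(1+G(\tau_n)/\ln\tau_n\big)\sim\tau_n.$$
It remains to let $\alpha,\beta\to1$ in (7.2).

(ii) Here $G(t)\sim\ln t/(m-1)$ and $\lambda_\alpha\sim\tau_n\cdot(\alpha m^{-1}\ln n)^{-1/m}$. Substitute this into (7.2), divide by $M_n\sim m\tau_n/(m-1)$, and let $\alpha,\beta\to1$. The other part of the loss is $O_P(\tau_n)$ and is negligible. ∎

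*7.1. Normal and Cauchy distributions.* Here $|\varphi(t)|^2=e^{-ct^\alpha}$ with $\alpha=2$ or $1$, so $G(t)=O(t^{-\alpha}\ln t)$ and $\gamma=0$. The first root of (1.2) is thus optimal in both numerical examples of Glad et al. (2007).

*7.2. Lognormal distribution.* Let $\ln X_1$ be normal with mean zero and variance $s^2$. This law is self-decomposable (Thorin, 1977), so (M) holds. We find the decay of $\varphi$ by a standard saddle point calculation. Shifting the line of integration by $i\pi/2$ gives
$$\varphi(t)=\frac1{s\sqrt{2\pi}}\int\exp\Big(-te^y-\frac{(y+i\pi/2)^2}{2s^2}\Big)dy.$$
Define $\omega\sim\ln t$ by $\omega e^\omega=s^2t$, and put $y=v-\omega$. Then
$$|\varphi(t)|=Ce^{-\omega^2/(2s^2)}\Big|\int\exp\Big(-\frac\omega{s^2}(e^v-v)-\frac{v^2+i\pi v}{2s^2}\Big)dv\Big|.$$
Laplace's method at $v=0$ yields $|\varphi(t)|^2\sim C\omega^{-1}e^{-(\omega^2+2\omega)/s^2}$. The logarithmic derivative of the right hand side is asymptotic to $-2\ln t/(s^2t)$. By l'Hôpital's rule, $\gamma=s^2/2$.

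*7.3. Exponential and Laplace distributions.* These satisfy (6.1) with $m=2$ and $m=4$, respectively.

Table 1 collects the results. Each entry is the asymptotic value, in probability, of the integrated squared error divided by $\inf_{h>0}\mathrm{MISE}(f_n(x;h))$.

**Table 1**

| Distribution | First root of (1.2) | Last root of (1.3) in $[0,n]$ |
|---|---|---|
| normal, Cauchy | $1$ | $1$ |
| lognormal | $1+s^2/2$ | $1$ |
| exponential | $2^{-3/2}(\ln n)^{1/2}$ | $1$ |
| Laplace | $2^{-7/2}(\ln n)^{3/4}$ | $1$ |
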